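# Lower bounds for bounded-penalty linear formulations of the minimum partial set multi-cover problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimum partial set multi-cover problem (MinPSMC) asks for a cheapest sub-collection of sets that meets the covering requirements of at least $k$ out of $n$ elements. Ran, Shi, Tang and Zhang used a linear program over cover sets to obtain ratio $B+\sqrt{nB}$ for constant requirements, where $B$ bounds the number of cover sets of an element. They asked whether the graph-type case admits ratio $O(n^{1/8+\varepsilon})$. We prove unconditional limits on what a better linear program can achieve. Our bounds apply to every program with at most $2^{n^\delta}$ inequalities whose feasible region is independent of the instance, and whose objective charges a penalty of at most $2^{n^\delta}$ for using a cover set that the instance lacks. Here $\delta>0$ is a sufficiently small constant. Such a program has gap at least $n^{1/8-\varepsilon}$ in the graph-type case. Its gap is at least $(nB)^{1/8-\varepsilon}$ when all requirements are two and the bound $B$ is any fixed power of $n$ up to $n^{1/3}$. For the partial positive influence dominating set problem on $n$ vertices, the gap is at least $n^{2-\sqrt3-\varepsilon}$. The exponent $2-\sqrt3\approx0.268$ exceeds the exponent $1/4$ of the known algorithms for densest subgraph and minimum $k$-union.

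**Keywords** Partial set multi-cover · Positive influence dominating set · Extended formulation · Integrality gap · Pseudo-calibration

## 1 Introduction

This paper concerns the limits of linear programming for the following problem.

**Definition 1.1** (*Minimum Partial Set Multi-Cover (MinPSMC)*) An instance consists of a set $E$ of $n$ elements, a collection $\mathcal S$ of $m$ weighted subsets of $E$, a requirement $r_e$ for each $e\in E$, and an integer $k$. A sub-collection *fully covers* $e$ if at least $r_e$ of its members contain $e$. The task is to fully cover at least $k$ elements at minimum total weight.

All our instances have unit weights. The *frequency* $f_e$ is the number of sets containing $e$, and $B=\max_e\binom{f_e}{r_e}$.

Three special cases matter here. The case $r_e=f_e$, in which $B=1$, is the *minimum $k$-union problem*. The unit-weight case $r_e=f_e=2$, denoted MinRPSMC, asks for the fewest vertices of a graph that span $k$ edges. The third case comes from seed selection in social networks (Ran et al. 2017). In the *minimum partial positive influence dominating set problem* (MinPPIDS), a vertex $v$ is influenced when at least $\lceil d(v)/2\rceil$ of its neighbors are seeds, and one seeks the fewest seeds that influence $k$ vertices. Its elements are the vertices and its sets are the neighborhoods.

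For constant requirements, Ran et al. (2020) obtained ratio $B+\sqrt{nB}$ for MinPSMC and ratio $1+\sqrt2n^{1/4}$ for MinRPSMC. They asked whether the latter can be lowered to $O(n^{1/8+\varepsilon})$. Their main device is a linear program with one variable for each minimal way of fully covering an element. We study how much could be gained by replacing it with a far larger and stronger program, and whether the dependence on $B$ would then disappear.

### 1.1 Related works

Shi et al. (2019) gave a bicriteria algorithm for MinPSMC. Ran et al. (2021) obtained ratio $O(\sqrt n\log n)$ for arbitrary requirements. The log-density method gives smaller ratios for special cases. Bhaskara et al. (2010) introduced it to approximate the densest subgraph of prescribed size in an $m$-vertex graph within $O(m^{1/4+\varepsilon})$. It yields $O(m^{3-2\sqrt2+\varepsilon})$ for MinRPSMC (Chlamtáč et al. 2012) and $O(n^{1/4+\varepsilon})$ for unit-weight minimum $k$-union. The last ratio is optimal under a conjecture about planted dense hypergraphs (Chlamtáč et al. 2017).

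The hardness result of Ran et al. (2020) rests on Manurangsi (2017) and assumes ETH. That hypothesis has since been refuted, but a subpolynomial hardness factor for densest subgraph survives under a weaker one; see MIT Hardness Group (2026, Sect. 5).

Polynomial gaps are known for specific hierarchies (Bhaskara et al. 2012; Chlamtáč and Manurangsi 2018; Jones et al. 2023). The closest result to ours is Corollary 7 of Chlamtáč and Manurangsi (2018). Rewritten in terms of the number $n$ of hyperedges, it gives gap $n^{(r-1)/(4r)-o(1)}$ for $r$-uniform minimum $k$-union after $\tilde\Omega(\log n)$ rounds of Sherali–Adams. We know of no published lower bound for MinPSMC, conditional or against a hierarchy, with exponent above $1/4$ in $n$.

Lower bounds for general linear programs go back to Yannakakis (1991). We use the framework of Chan et al. (2016) and Braun et al. (2015), in which the instance enters only through the objective. Strong bounds for constraint satisfaction appear in Kothari et al. (2017) and, also for semidefinite programs, in the recent preprint arXiv:2612.35578.

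In method we are closest to Brown-Cohen and Raghavendra (2020), who applied pseudo-calibration (Barak et al. 2019) to linear formulations of random constraint satisfaction. An almost nonnegative functional was also used against Sherali–Adams proofs with bounded coefficients by de Rezende et al. (2023). Our decomposition of slack functions follows Göös et al. (2016) and the spread approximations of Kupavskii and Zakharov (2024). Discarding atypically dense planted configurations is in the spirit of Dhawan et al. (2025).

### 1.2 Our contribution

The following bounds hold for all linear formulations (Definition 2.2) whose size and penalty are at most $2^{n^\delta}$. The constant $\delta>0$ depends on $\varepsilon$ and the other fixed parameters. No complexity assumption is used.

(i) Let all requirements equal a constant $r\ge2$, and put $c=1-1/r$. If frequencies up to $n^\phi$ are allowed, where $0<\phi\le c/3$, the gap is at least
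$$n^{\frac{(c+\phi)^2}{4c(1+2\phi)}-\varepsilon}.$$
For $r=2$ the exponent is $(1+2\phi)/8-\varepsilon$, while $B\le n^{2\phi}$. So the product $nB$ from the upper bound of Ran et al. (2020) also appears in the lower bound. For every fixed $0<\phi<1/3$, the exponent exceeds $1/4$ when $r$ is large and $\varepsilon$ is small.

(ii) If $r_e=f_e=r$ for all $e$, the gap is at least $n^{(r-1)/(4r)-\varepsilon}$. In particular, these formulations cannot go below the exponent $1/8$ proposed for MinRPSMC.

(iii) For MinPPIDS on $n$ vertices with $k=\lceil pn\rceil$, for any fixed $0<p<1$, the gap is at least $n^{2-\sqrt3-\varepsilon}$.

The exponent in (ii) is the known Sherali–Adams exponent, and what is new there is the class of programs. The exponents in (i) and (iii) need different instances. In ours, each set draws $s$ random elements, and a planted solution prescribes $t\gg\sqrt s$ of the draws of each set it uses. Adding that many elements to a set with independent incidences would visibly change its size. Fixing the number of draws cancels this signal. Our main technical step, Lemma 4.4, shows that enough of the cancellation survives when the planted solution is reweighted by an arbitrary slack function.

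Section 2 defines the model and proves the analytic tools. Section 3 constructs the instances, and Sect. 4 analyzes linear formulations on them. Section 5 derives (i)–(iii), and Sect. 6 discusses what remains open.

## 2 Preliminaries

A *class* $\mathcal I$ is a set of feasible instances that have the same $k$ and take their elements and sets from common lists of names.

**Definition 2.1** (*Cover set, selection*) A *tagged set* $\mathcal A$ is a collection of set names together with an element name $e$, its tag. It is a *cover set* of an instance $I$ if $e$ is an element of $I$ and $\mathcal A$ consists of exactly $r_e$ sets, all containing $e$. Let $\Omega(I)$ be the family of cover sets of $I$. A *selection* $\Psi$ consists of $k$ tagged sets with distinct tags. Its cost $\rho(\Psi)$ is the number of set names occurring in it. It is *feasible* for $I$ if $\Psi\subseteq\Omega(I)$.

The optimum $opt(I)$ is the least cost of a feasible selection.

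**Definition 2.2** (*Linear formulation*) A linear formulation for $\mathcal I$ of *size* $R$ and *penalty* $\Lambda$ consists of:

- a polyhedron $Q$, in any dimension, given by $R$ inequalities and any number of equations;
- a point $x^\Psi\in Q$ for each selection $\Psi$ that is feasible for some instance of $\mathcal I$;
- for each $I\in\mathcal I$, an affine function $\mathrm{obj}_I$ and numbers $\mathrm{pen}_I(\mathcal A)\in[0,\Lambda]$ such that, for all these $\Psi$,
$$\mathrm{obj}_I(x^\Psi)=\rho(\Psi)+\sum_{\mathcal A\in\Psi\setminus\Omega(I)}\mathrm{pen}_I(\mathcal A).$$

Its value is $lp(I)=\inf_Q\mathrm{obj}_I\le opt(I)$. Its *gap* is the least $\Gamma\ge1$ with $opt(I)\le\Gamma\cdot lp(I)$ for all $I\in\mathcal I$, or $\infty$ if there is none.

**Example 2.3** Suppose all requirements equal $r$ and every element has a cover set. Take nonnegative variables $v_S$, $y_e$, and $x_{\mathcal A}$ for every tagged $r$-set $\mathcal A$, subject to
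$$v_S\ge x_{\mathcal A}\ \ (S\in\mathcal A),\qquad y_e+\sum_{\mathcal A\text{ tagged }e}x_{\mathcal A}\ge1,\qquad\sum_ey_e\le n-k.$$
Minimize $\sum_Sv_S+r\sum_{\mathcal A\notin\Omega(I)}x_{\mathcal A}$. Moving mass from a tagged set outside $\Omega(I)$ to a cover set with the same tag never increases the objective. Hence this formulation, of size $O(rnm^r)$ and penalty $r$, has the same value as the Lovász extension relaxation of Ran et al. (2020).

**Remark 2.4** The model also contains monotone tests of small depth, such as subgraph counting; compare Hrubeš (2020). Suppose a monotone circuit of fan-in two and depth $D$ reads indicators of tagged sets and accepts every selection of cost at most $l$. Give each input and gate a nonnegative variable. Bound an OR gate by the sum of its inputs, and an AND gate by each input. Require the cost variable to be at least $(l+1)(1-y_{\rm out})$. If the circuit rejects $\Omega(I)$, then $y_{\rm out}\le2^D\sum_{\mathcal A\notin\Omega(I)}x_{\mathcal A}$. So penalty $(l+1)2^D$ gives $lp(I)\ge l+1$.

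Our first tool is the usual extraction step for spread approximations.

**Lemma 2.5** *Let $X$ be a random subset of a finite set, and let $0\le a(X)\le1$ with $\mathbb Ea>0$. There is a set $J$ such that $8^{-|J|}\ge\mathbb Ea$, $\ \mathbb E[a\mid J\subseteq X]\ge\mathbb Ea$, and*
$$\mathbb E[a\mid J\cup H\subseteq X]\le8^{|H|}\,\mathbb E[a\mid J\subseteq X]$$
*for every $H$ for which the left side is defined.*

*Proof* Choose $J$ maximizing $8^{-|J|}\mathbb E[a\mid J\subseteq X]$, and compare it with $\emptyset$ and $J\cup H$. □

Let $v=(v_i)$ be finitely many independent variables, each uniform on a finite set. Let $\mathbb E_i$ average over $v_i$. A *family of order $j$* is a collection $F=(F_A)_{|A|=j}$ in which $F_A$ depends only on $v_A$. It is *centered* if $\mathbb E_iF_A=0$ whenever $i\in A$. Define
$$\|F\|_*=\max_{D,y}\Big(\sum_{A\supseteq D}\mathbb E[F_A^2\mid v_D=y]\Big)^{1/2},\tag{1}$$
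where $D=\emptyset$ is allowed.

*Centering* replaces each $F_A$ by $\prod_{i\in A}(\mathrm{Id}-\mathbb E_i)F_A$. It increases $\|F\|_*$ by a factor of at most $2^j$. Indeed, the factors with $i\notin D$ form an orthogonal projection, and those with $i\in D$ expand into $2^{|D|}$ signed averages over $y$.

The next two lemmas are crude forms of the moment bounds of Giné et al. (2000) and the level inequalities of Keevash et al. (2024). We prove the versions we need.

**Lemma 2.6** *If $F$ is centered of order $j\ge1$ and $u\ge2$ is even, then $\|\sum_AF_A\|_u\le(2uj)^j\|F\|_*$.*

*Proof* Let $v'$ be an independent copy of $v$, and put
$$\tilde F_A=\sum_{C\subseteq A}(-1)^{|C|}F_A(v'_C,v_{A\setminus C}).$$
Then $\mathbb E[\tilde F_A\mid v]=F_A$. Regarding the pairs $(v_i,v_i')$ as variables, Cauchy–Schwarz gives $\|\tilde F\|_*\le2^j\|F\|_*$.

Swapping $v_i$ and $v_i'$ changes the sign of $\tilde F_A$ exactly when $i\in A$. So $\sum_A\tilde F_A$ has the same distribution as $\sum_A\tilde F_A\prod_{i\in A}\epsilon_i$, with independent uniform signs $\epsilon_i$. Bonami's (1970) inequality states that a polynomial $P$ of degree $j$ in such signs has $\|P\|_u\le(u-1)^{j/2}\|P\|_2$. With Jensen's inequality, this gives
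$$\Big\|\sum_AF_A\Big\|_u\le u^{j/2}\Big(\mathbb E\Big(\sum_A\tilde F_A^2\Big)^{u/2}\Big)^{1/u}.$$

Expand the power as a sum over $A_1,\dots,A_{u/2}$. Fix all but the last set, and condition on the variables in their union $U$. The last set meets $U$ in one of at most $(|U|+1)^j\le(uj)^j$ ways. Summing over it therefore contributes a factor of at most $(uj)^j\|\tilde F\|_*^2$. Repeating this for each set proves the lemma. □

For a function $\alpha(v)$, let $\alpha_{C,y}$ be its restriction to $v_C=y$. For $A$ disjoint from $C$, put
$$\alpha^A_{C,y}=\prod_{i\in A}(\mathrm{Id}-\mathbb E_i)\prod_{i\notin A\cup C}\mathbb E_i\ \alpha_{C,y}.$$

**Lemma 2.7** *Let $u\ge2$ be even. Suppose $0\le\alpha\le2^u$ and $\mathbb E\alpha_{C,y}\le8^{|C|}$ for all $C,y$. Then for all $C,y$ and $0\le j\le u$,*
$$\big\|(\alpha^A_{C,y})_{|A|=j}\big\|_*\le8^{|C|}(4u^2)^j.$$

*Proof* We use induction on $j$, the case $j=0$ being the hypothesis. For nonempty $D\subseteq A$, setting $v_D=y'$ in $\alpha^A_{C,y}$ gives
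$$\sum_{D'\subseteq D}(-1)^{|D\setminus D'|}\,\alpha^{A\setminus D}_{C\cup D',\,(y,y'_{D'})}.$$
By induction, the term of (1) for $D$ is at most $8^{|C|}9^{|D|}(4u^2)^{j-|D|}$, which is within the claimed bound.

It remains to treat the case in which the maximum in (1) is attained at $D=\emptyset$. Call it $V$. Orthogonality, Hölder's inequality and Lemma 2.6 give
$$V^2=\mathbb E\Big[\alpha_{C,y}\sum_A\alpha^A_{C,y}\Big]\le\|\alpha_{C,y}\|_\infty^{1/u}\|\alpha_{C,y}\|_1^{1-1/u}(2u^2)^jV\le2\cdot8^{|C|}(2u^2)^jV.$$
The bound follows. □

## 3 Random instances and planted solutions

Fix an integer $r\ge2$ and constants $0<\lambda\le1/2$ and $\phi\ge0$. Put
$$c=1-\frac1r,\quad\theta=\frac\lambda{1-\lambda},\quad\kappa=\lambda(1+2\phi),\quad\psi=c(1-\kappa),\quad g=\lambda(\psi+\phi).$$
Throughout, we assume
$$\kappa<1\quad\text{and}\quad g\le\psi.\tag{2}$$
Then $0<\theta\le1$ and $0<g<\kappa$. Fix $0<\eta<g$. For large $n$, define
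$$t=\lceil n^{g-\eta}\rceil,\quad l=r\lceil n^{\kappa-g+\eta}\rceil,\quad\sigma=\lceil n^{\psi-g+\eta}\rceil,\quad\mu=\lceil l^{1/\theta}\rceil.$$
Let $m=l\mu$, $s=t\sigma$, $q=lt/r$ and $\bar f=ms/n$. Then
$$q=\Theta(n^\kappa),\quad s=\Theta((n/q)^c),\quad m=\Theta(n^{1+\phi-\psi+\eta/\lambda}),\quad\bar f=\Theta(n^{\phi+\eta/\lambda}).\tag{3}$$

We also need $\xi=t\sigma^{-\theta}$ and $\zeta=n^\theta q^{-1-\theta}$. Since $(1+\theta)\lambda=\theta$, we have $\xi=\Theta(n^{\theta\phi-(1+\theta)\eta})$ and $\zeta=\Theta(n^{-2\theta\phi})$. Hence, for large $n$,
$$l\le\mu^\theta,\qquad\sigma,\,q\ge n^\eta,\qquad\xi\zeta\le n^{-\eta},\qquad\xi^2\zeta\le n^{-\eta}.\tag{4}$$

Divide $m$ set names into $l$ *groups* of size $\mu$. Each group has $t$ *positions*. At each position, every set of that group has $\sigma$ *slots* of its own. So there are $lt$ positions in all, and each set has $s$ slots.

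**Definition 3.1** (*Table*) A table $G$ assigns an element $G_d\in[n]$ to each slot $d$. Each set consists of the elements in its slots. A random table has independent uniform entries.

**Lemma 3.2** *Let $h\in\{1,4\}$, and let each of $m$ sets draw $hs$ independent uniform elements of $[n]$. With probability $1-o(1)$:*

*(a) every element has frequency $(1+o(1))h\bar f$;*

*(b) for every $K\le q$ and every choice of $K$ sets, at most $K\log^2n$ elements lie in $r$ or more of them.*

*Proof* Each frequency is binomial with mean $(1+o(1))h\bar f=n^{\Omega(1)}$, so Chernoff's bound gives (a).

For (b), fix $K\ge1$ sets and let $y=\lceil K\log^2n\rceil$. By (3),
$$n(Khs/n)^r\le K(hs)^r(q/n)^{r-1}=O(K).$$
So the probability that $y$ elements are each drawn at least $r$ times by these sets is at most
$$\binom ny(Khs/n)^{ry}\le(O(K)/y)^y\le2^{-y}.$$
A union bound completes the proof, since $\sum_{K\ge1}m^K2^{-K\log^2n}=o(1)$. □

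**Definition 3.3** (*Plan*) A *skeleton* chooses one set in each group and, at each position, one slot of the chosen set. These slots are *used*. It also colors the positions with colors from $[q]$, using each color exactly $r$ times. A *plan* is a skeleton together with a value $z_i\in[n]$ for each color $i$.

Each used slot thus has a color and a value. We call the triple (slot, color, value) a *record*, and identify a plan $X$ with its set of $lt$ records. A table *agrees* with a record if it has that value in that slot. Let $\pi$ be the uniform distribution on plans.

Call a color *good* if its positions lie in $r$ different groups and no other color has the same value. Let $k_0=\lfloor q/2\rfloor$.

**Lemma 3.4** *With probability $1-o(1)$, a plan has at least $k_0$ good colors. If $t=o(l)$, this remains true when we also require distinct good colors to occupy distinct $r$-sets of groups.*

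*Proof* A color fails to be good with probability at most $r^2/l+q/n=o(1)$. Given its positions, the probability that some other color lies entirely within the same groups is $O(q/l^r)=O(t/l)$. Apply Markov's inequality to the number of failing colors. □

## 4 Lower bound for linear formulations

Let $w=2\lceil n^{\delta_0}\rceil$, $b=w^2$ and $\tau=n^{-\eta/4}$. The constants hidden in expressions $w^{O(j)}$ below are absolute. We choose $\delta_0>0$ small enough in terms of $\eta$ that $b=o(q)$ and each expression $w^{O(1)}\tau^{1/2}$ that occurs tends to zero. We always take $n$ large.

### 4.1 A signed measure on plans

For a record $h$ with slot $d$ and value $v$, let $\chi_h(G)=n\mathbf 1[G_d=v]-1$. Over a random table, $\mathbb E\chi_h=0$ and $\mathbb E|\chi_h|\le2$. Put $\chi_H=\prod_{h\in H}\chi_h$. For a function $a$ on plans, define
$$L_j(X,G)=\sum_{H\subseteq X,\ |H|=j}\chi_H(G),\qquad M_j[a]=\mathbb E_{X\sim\pi}[a(X)L_j(X,G)],\qquad M[a]=\sum_{j=0}^wM_j[a].$$
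Both $M_j[a]$ and $M[a]$ are functions of $G$. Without the truncation at $w$, only plans that agree with $G$ would contribute. Write $x_-=\max\{-x,0\}$.

**Theorem 4.1** *For every function $a$ from plans to $[0,1]$ and a random table $G$:*

*(a) $\mathbb E_G(M[a])_-\le2^{-w/2}$;*

*(b) $\mathbb E_G|M_w[a]|\le2^{-w/2}$;*

*(c) if $\mathbb E_\pi a\ge1/2$, then $M[a]\ge1/10$ with probability $1-o(1)$.*

We prove this by splitting the measure $a\pi$ into well-behaved pieces.

### 4.2 Regular measures

Let $J$ be a set of at most $b$ records contained in some plan. Let $\pi_J$ be $\pi$ conditioned on $J\subseteq X$. A position, group or color is *core* if it occurs in $J$.

Under $\pi_J$, any $j\le w$ non-core positions receive prescribed colors with probability at most
$$\big(r/(lt-b-w)\big)^j\le(2/q)^j.\tag{5}$$
The choices of sets, slots, colors and values are independent. So if $H$ consists of $j\le w$ records at distinct non-core positions, and involves $\beta$ non-core groups and $\gamma$ non-core colors, then
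$$\pi_J(H\subseteq X)\le\mu^{-\beta}\sigma^{-j}(2/q)^jn^{-\gamma}.\tag{6}$$

Given a skeleton, let $A$ be a set of used slots at non-core positions. If it involves $\beta$ non-core groups and $\gamma$ non-core colors, its *weight* is
$$W(A)=\mu^{-\beta}\sigma^{-|A|}(n/q)^{|A|-\gamma}.$$
A slot of $A$ is a *leaf* if its color is non-core and occurs only once in $A$. Deleting all leaves gives a leafless set $A^\circ$ and does not change $|A|-\gamma$. Since $1/\sigma\le\tau$,
$$W(A)\le\tau^{|A\setminus A^\circ|}\,W(A^\circ).\tag{7}$$

**Definition 4.2** (*Regular measure*) A probability measure $\nu$ on plans containing $J$ is *regular with core $J$* if the following hold.

(R1) For every set $H$ of records, $\nu(H\subseteq X)\le2\cdot8^{|H|}\pi_J(H\subseteq X)$.

(R2) For every skeleton in its support and $0\le j\le w$, the leafless sets of size $j$ have total weight at most $\tau^j$.

(R3) The measure $\nu$ is a mixture of measures $\nu_\omega$. Each $\nu_\omega$ fixes the skeleton, the values of the core colors, and the values of at most $b$ further colors, called *frozen*. The values of the remaining colors, called *free*, have a density $\alpha_\omega$ with respect to the uniform distribution. This density satisfies the hypotheses of Lemma 2.7 with $u=b+2$.

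**Lemma 4.3** *Let $0\le a\le1$ and $\mathbb E_\pi a\ge2^{-b}$. There are a set $J$ with $8^{-|J|}\ge\mathbb E_\pi a$ and a set $\mathcal Y$ of plans containing $J$ such that*
$$\mathbb E_\pi[a\mathbf 1_{\mathcal Y}]\ge\tfrac12\mathbb E_\pi[a\mathbf 1_{J\subseteq X}]>0$$
*and the normalization of $a\mathbf 1_{\mathcal Y}\pi$ is regular with core $J$.*

*Proof* Take $J$ from Lemma 2.5, and let $\nu_0$ be the normalization of $a\pi_J$. Then $|J|\le b$, $\ \mathbb E_{\pi_J}a\ge2^{-b}$, and
$$\nu_0(H\subseteq X)\le8^{|H|}\pi_J(H\subseteq X).\tag{8}$$
We discard two sets of plans, each of $\nu_0$-measure at most $1/4$. The mass bound and (R1) then follow.

For $1\le j\le w$, let $Z_j=\sum_AW(A)^\theta$, summed over leafless sets of size $j$. There are at most $l^\beta(b+w)^jt^j$ choices of $j$ positions involving $\beta$ non-core groups. They have at most $q^\gamma(b+w)^j$ colorings involving $\gamma$ non-core colors. Sum (8) over slots and values and apply (5): each coloring has $\nu_0$-probability at most $(16/q)^j$. A leafless set has $\gamma\le j/2$, so
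$$\mathbb E_{\nu_0}Z_j\le w^{O(j)}\max_{\beta\le j,\ \gamma\le j/2}(l\mu^{-\theta})^\beta\xi^j\zeta^{j-\gamma}.$$
By (4), $l\mu^{-\theta}\le1$ and
$$\xi^j\zeta^{j-\gamma}=(\xi^2\zeta)^\gamma(\xi\zeta)^{j-2\gamma}\le n^{-\eta(j-\gamma)}\le\tau^{2j}.$$
Discard the skeletons for which some $Z_j$ exceeds $\tau^j$. By Markov's inequality their measure is at most $\sum_{j\ge1}(w^{O(1)}\tau)^j\le1/4$. On the remaining skeletons every term of $Z_j$ is at most 1, so $W(A)\le W(A)^\theta$. This gives (R2), the case $j=0$ being trivial.

Now fix a remaining skeleton. Under $\pi_J$ the values of the non-core colors are independent and uniform. Regard them as a random set of (color, value) pairs. While the mean of $a$ on this skeleton is at least $2^{-b-2}$, apply Lemma 2.5. Split off the part of $a$ on which the pairs given by the lemma occur, and freeze their colors.

Each part freezes at most $b$ colors. By Lemma 2.5, its normalized density is at most $2^{b+2}$, and its conditional mean given any $i$ free values is at most $8^i$. This gives (R3). Discard what is left. Summed over skeletons, the leftover has $\pi_J$-mean at most $2^{-b-2}$, and hence $\nu_0$-measure at most $1/4$. □

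Condition (R2) says nothing about the number of leaves, and summing their contributions in absolute value would be too wasteful. The next lemma handles them by cancellation.

**Lemma 4.4** *Let $\nu$ be regular with core $J$, and let*
$$\Phi_j(G)=\mathbb E_{X\sim\nu}\sum_{H\subseteq X\setminus J,\ |H|=j}\chi_H(G).$$
*Then $\|\Phi_j\|_w\le100^{-j}$ for $1\le j\le w$, where the norm is over a random table.*

*Proof* Regard $\nu$ as a joint distribution of $\omega$ and a plan. Let $\bar\nu$ be obtained by keeping $\omega$ and drawing the free values independently and uniformly. Thus $\nu$ has density $\alpha_\omega$ with respect to $\bar\nu$.

Fix an ordering of all slots. Let $A$ consist of $j$ slots at distinct non-core positions. If $\omega$ uses $A$, the *type* of $A$ is the partition of $\{1,\dots,j\}$ given by the colors of its slots, with each part marked core, frozen or free. There are at most $(3j)^j$ types. The set $A$ and its type $T$ determine its weight, denoted $W_T(A)$. For $v\in[n]^A$, let $\mathcal E_T(A,v)$ be the event that $A$ is used, has type $T$ and carries the values $v$.

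**Claim 1** $\ n^j\,\bar\nu(\mathcal E_T(A,v))\le w^{O(j)}W_T(A)$.

Suppose $T$ has $\gamma$ non-core parts. There are at most $b^jq^\gamma$ ways to name the colors of its parts. So (R1) and (6) give the claimed bound with $\nu$ in place of $\bar\nu$. If $v$ is not constant on each part, the event is empty. Otherwise its $\bar\nu$-probability is the average of $\nu(\mathcal E_T(A,v'))$, over all $v'$ obtained by reassigning a value to each free part. Claim 1 follows.

By (7) and (R2), every weight that occurs for a set of size at most $w$ is at most 1. Summing Claim 1 over the types that occur gives, for every set $D$ of at most $w$ slots at non-core positions,
$$n^{|D|}\,\bar\nu(D\text{ is used and carries }y)\le w^{O(|D|)}.\tag{9}$$

Fix a type $T$, and let $P_A(v)=n^j\nu(\mathcal E_T(A,v))$. By the definition of $\chi$, the contribution of $A$ with type $T$ to $\Phi_j$ is the centering of $P_A$, evaluated at $G_A$.

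The type splits $A$ into the set $A_0$ of leaves with free colors and the rest, $A_1$. Given $\omega$, let $C_0$ be the set of colors of $A_0$, and let $C_1$ be the set of free colors of $A_1$. These sets are disjoint. We have
$$P_A(v)=n^j\,\mathbb E_{\bar\nu}\Big[\mathbf 1_{\mathcal E_T(A,v)}\,\mathbb E_{\bar\nu}[\alpha_\omega\mid\omega,z_{C_1},z_{C_0}]\Big].$$
Given $\omega$, the values on $A_0$ are the distinct coordinates of $z_{C_0}$. Under $\bar\nu$ they are uniform and independent of the values on $A_1$. Hence centering $P_A$ in the coordinates of $A_0$ alone gives
$$F_A(v)=n^j\,\mathbb E_{\bar\nu}\big[\mathbf 1_{\mathcal E_T(A,v)}\,Y_A\big],\qquad\text{where }Y_A=(\alpha_\omega)^{C_0}_{C_1,z_{C_1}}(z_{C_0}).$$
In particular, $F_A$ and $P_A$ have the same centering.

By Cauchy–Schwarz and Claim 1,
$$F_A(v)^2\le w^{O(j)}\,W_T(A)\,n^j\,\mathbb E_{\bar\nu}\big[\mathbf 1_{\mathcal E_T(A,v)}Y_A^2\big].$$
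Averaging over all $v$ with $v_D=y$, and summing over $A\supseteq D$, we obtain
$$\sum_{A\supseteq D}\mathbb E[F_A^2\mid v_D=y]\le w^{O(j)}n^{|D|}\,\mathbb E_{\bar\nu}\Big[\mathbf 1[D\text{ is used and carries }y]\sum_AW(A)Y_A^2\Big].\tag{10}$$
The inner sum runs over the used sets $A\supseteq D$ of type $T$.

**Claim 2** Conditionally on $\omega$ and on the values carried by $D$, the inner sum in (10) has expectation at most $w^{O(j)}\tau^j$.

Group the terms by $A_1$. For a fixed $A_1$, the set $C_1$ is fixed, and $C_0$ must contain the set $D_0$ of colors of $D\setminus A_1$. Condition also on $z_{C_1}$. The free values now fixed are exactly those of $C_1\cup D_0$. Each $C_0$ arises from at most $r^j$ sets $A_0$, because each color has $r$ positions. Lemma 2.7, with the term of (1) for $D_0$, therefore bounds the conditional expectation of $\sum_{A_0}Y_A^2$ by
$$r^j\,64^j\,\big(4(b+2)^2\big)^{2j}=w^{O(j)}.$$

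The set $A_1$ consists of $A^\circ$ and some leaves with frozen colors. At most $rb$ used slots have frozen colors. So each $A^\circ$ arises from at most $(rb)^j$ sets $A_1$. The size $j^\circ=|A^\circ|$ is determined by $T$. By (7) and (R2), the expectation in Claim 2 is at most
$$w^{O(j)}\,\tau^{j-j^\circ}\sum_{A^\circ}W(A^\circ)\le w^{O(j)}\tau^j.$$
This proves Claim 2.

Combining Claim 2 with (9) and (10) gives $\|F\|_*^2\le w^{O(j)}\tau^j$. Center the family, apply Lemma 2.6 with $u=w$, and sum over the types. The result is
$$\|\Phi_j\|_w\le\big(w^{O(1)}\tau^{1/2}\big)^j\le100^{-j}.\qquad\square$$

*Proof of Theorem 4.1* Apply Lemma 4.3 repeatedly, each time replacing $a$ by $a(1-\mathbf 1_{\mathcal Y})$. The support shrinks at each step, so we reach a decomposition
$$a\pi=\sum_ip_i\nu_i+a'\pi.$$
Here $\nu_i$ is regular with core $J_i$, $\ \sum_ip_i\le1$, $\ a'\ge0$ and $\mathbb E_\pi a'<2^{-b}$.

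When a core of size $j$ is first extracted, the remaining mass is at most $8^{-j}$. Hence
$$\sum_{i:\,|J_i|=j}p_i\le8^{-j}.\tag{11}$$
Since $|L_j|\le(ltn)^j$ and $b=w^2$, the remainder satisfies $\sum_{j\le w}|M_j[a']|\le2^{-w}$.

Consider one regular measure $\nu$ with core $J$. With $\Phi_0=1$ and $\Phi_i=0$ for $i<0$,
$$\mathbb E_\nu L_j=\sum_{H\subseteq J}\chi_H\Phi_{j-|H|}.\tag{12}$$
The factors $\chi_H$ depend only on slots at core positions, so they are independent of the $\Phi_i$. Also $\sum_{H\subseteq J}\mathbb E|\chi_H|\le3^{|J|}$. Lemma 4.4 then gives
$$\sum_{j\le w}\|\mathbb E_\nu L_j\|_1\le2\cdot3^{|J|}.$$
By (11), the pieces with $|J_i|>w/2$ contribute at most $2(3/8)^{w/2}$ in $L^1$ norm, both to $M[a]$ and to $M_w[a]$.

Now let $|J|\le w/2$, and sum (12) over $j\le w$. The terms containing some $\Phi_i$ with $i\ge w/2$ have total $L^1$ norm at most $2(3/100)^{w/2}$. They include every term with $j=w$. This proves (b).

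The other terms add up to
$$(1+Z)\prod_{h\in J}(1+\chi_h),\qquad\text{where }Z=\sum_{1\le i<w/2}\Phi_i.$$
The product over $J$ is nonnegative, has mean 1, and is independent of $Z$. Moreover, $\mathbb E(1+Z)_-\le\mathbb EZ^w\le99^{-w}$. Adding the error terms proves (a).

If $\mathbb E_\pi a\ge1/2$, then $J_1=\emptyset$ and $p_1\ge1/4$. The first piece contributes $p_1(1+\sum_{j=1}^w\Phi_j)$. By Lemma 4.4 and Markov's inequality for the $w$th moment, this is at least $1/8$ with probability $1-o(1)$. By (a), the rest of $a$ contributes at least $-1/40$ with probability $1-o(1)$. This proves (c). □

### 4.3 The value of a small formulation

**Theorem 4.5** *Let $\mathcal X$ contain at least half of the plans, and let $\mathcal G$ contain at least half of the tables. Suppose that:*

1. *each $G\in\mathcal G$ is assigned an instance $I_G$ of a class $\mathcal I$;*
2. *each $X\in\mathcal X$ is assigned a selection $\Psi_X$ of cost at most $l'$ that is feasible for some instance of $\mathcal I$, and these selections use $n^{O(1)}$ tagged sets in total;*
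3. *each $\mathcal A\in\Psi_X$ is assigned a witness $H(X,\mathcal A)\subseteq X$ of at most $r$ records, such that $\mathcal A\in\Omega(I_G)$ whenever $G\in\mathcal G$ agrees with all of them.*

*Then every linear formulation for $\mathcal I$ of size and penalty at most $2^{w/8}$ has $lp(I_G)<l'+1$ for all but an $o(1)$ fraction of $G\in\mathcal G$.*

*Proof* Consider the following nonnegative functions of $X\in\mathcal X$: the constant 1, the function $l'-\rho(\Psi_X)$, and the slacks of the $R$ inequalities at $x^{\Psi_X}$. Extend them by zero outside $\mathcal X$. Drop those that vanish identically, and scale the rest to have maximum 1. Call them $a_0=\mathbf 1_{\mathcal X},a_1,a_2,\dots$

Let $a_{\mathcal A,H}$ be the indicator of those $X\in\mathcal X$ with $\mathcal A\in\Psi_X$ and $H(X,\mathcal A)=H$. Only $n^{O(1)}$ of these indicators are nonzero, and we keep only those. None of the functions defined so far depends on $G$.

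Suppose $G\in\mathcal G$ and $lp(I_G)\ge l'+1$. By Farkas' lemma, $\mathrm{obj}_{I_G}-l'-1$ equals, on $Q$, a nonnegative combination of 1 and the slacks. Evaluating at the points $x^{\Psi_X}$ gives
$$\sum_{\mathcal A\notin\Omega(I_G)}\sum_H\mathrm{pen}_{I_G}(\mathcal A)\,a_{\mathcal A,H}=a_0+\sum_iy_ia_i,\qquad y_i\ge0.\tag{13}$$
The left side is at most $k\Lambda$ everywhere, so each $y_i\le k\Lambda$.

For each term on the left, $G$ disagrees with some record $h\in H$, say at slot $d$. Then $1+\chi_h(G)=0$. For a plan containing $h$, the terms of $\sum_{j\le w}L_j$ cancel in pairs $H'$ and $H'\cup\{h\}$. Only the sets of size $w$ that avoid $h$ remain. Their sum is $\mathbb E_dL_w$, where $\mathbb E_d$ averages over $G_d$. Hence
$$M[a_{\mathcal A,H}](G)=\big(\mathbb E_dM_w[a_{\mathcal A,H}]\big)(G).$$

Applying $M$ to (13) now shows that, at this table $G$,
$$M[a_0]\le k\Lambda\Big(\sum_i(M[a_i])_-+\sum_{\mathcal A,H}\ \sum_{d\text{ a slot of }H}\big|\mathbb E_dM_w[a_{\mathcal A,H}]\big|\Big).\tag{14}$$
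Both sides of (14) are defined for every table. By Theorem 4.1(a) and (b), the right side has expectation at most
$$k\Lambda\,(R+n^{O(1)})\,2^{-w/2}=o(1).$$
By Theorem 4.1(c), the left side is at least $1/10$ with probability $1-o(1)$. So (14) holds for only an $o(1)$ fraction of the tables. □

## 5 Gaps for MinPSMC and its special cases

In each proof, $\mathcal X$ is the set of plans given by Lemma 3.4, and we fix $k_0$ good colors in each such plan. The *sets of a color* are the $r$ sets that own its slots. The witness of the tagged set made from a color consists of the $r$ records of that color.

**Theorem 5.1** *Fix $r\ge2$, $\ c=1-1/r$, $\ 0<\phi_0\le c/3$ and $\varepsilon>0$. There is $\delta>0$ such that, for all large $n$, there are $m\le n$ and $k$ with the following property. Consider the class of unit-weight instances with $n$ elements, $m$ sets, target $k$, and $r_e=r\le f_e\le n^{\phi_0}$ for all $e$. Every linear formulation for this class of size and penalty at most $2^{n^\delta}$ has gap at least*
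$$n^{\frac{(c+\phi_0)^2}{4c(1+2\phi_0)}-\varepsilon}.$$

*Proof* Take $\phi>0$ slightly smaller than $\phi_0$, and let $\lambda=(c+\phi)/(2c(1+2\phi))$. Since $c\ge1/2$, we have $\lambda\le1/2$. Moreover,
$$\kappa=\frac{c+\phi}{2c}\le\frac23,\qquad\psi=\frac{c-\phi}2,\qquad g=\frac{(c+\phi)^2}{4c(1+2\phi)}\le\frac{c+\phi}4\le\psi.$$
So (2) holds. Choose $\eta$ small enough that $\phi+\eta/\lambda<\phi_0$. Since $\phi_0\le c/3\le\psi$, (3) gives $m\le n$ and $2\bar f\le n^{\phi_0}$.

Let $\mathcal G$ consist of the tables satisfying Lemma 3.2 with $h=1$. Let $I_G$ be the set system of $G$, with requirements $r$ and $k=k_0$. It lies in the class, and $opt(I_G)\ge k_0/\log^2n$.

Let $\Psi_X$ consist of the sets of each chosen color, tagged with the value of that color. Its cost is at most $l$. It is feasible for the instance that places each tag in just those $r$ sets, and every other element in $r$ arbitrary sets.

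Theorem 4.5 gives a table with $lp(I_G)<l+1$. So the gap is $\Omega(t/\log^2n)=n^{g-\eta-o(1)}$. Taking $\phi$ close to $\phi_0$ and $\eta$ small finishes the proof. □

For the case $B=1$, we turn the cover sets of this construction into elements.

**Theorem 5.2** *Fix $r\ge2$ and $\varepsilon>0$. There is $\delta>0$ such that, for infinitely many $N$, there are $m\le N$ and $k$ with the following property. Consider unit-weight minimum $k$-union on simple $r$-uniform hypergraphs with vertex set $[m]$ and between $k$ and $N$ edges, each edge named by its vertices. Every linear formulation for this class of size and penalty at most $2^{N^\delta}$ has gap at least $N^{(r-1)/(4r)-\varepsilon}$. For MinRPSMC this is $N^{1/8-\varepsilon}$.*

*Proof* Take $\phi=0$ and $\lambda=1/2$. Then $\kappa=1/2$, $\psi=c/2$ and $g=c/4$, so (2) holds. Also $t=o(l)$ and $\bar f=\Theta(n^{2\eta})$, and $m\le n$ for small $\eta$.

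For a table $G$ satisfying Lemma 3.2 with $h=1$, define a hypergraph $I_G$ on the $m$ set names. Its edges are the $r$-sets of names whose sets share an element. Each element produces at most $(2\bar f)^r$ edges, so there are at most $N=\lceil n(2\bar f)^r\rceil$ edges.

Every element produces at least one edge. By Lemma 3.2(b) with $K=r$, each edge comes from at most $r\log^2n$ elements. So there are at least $k=k_0$ edges. The same lemma shows that any $K\le q$ vertices span at most $(2\bar f)^rK\log^2n$ edges. Therefore
$$opt(I_G)\ge\frac{k_0}{(2\bar f)^r\log^2n}.$$

Use the second form of Lemma 3.4, so that the sets of the chosen colors form $k_0$ distinct edges. These give a selection of cost at most $l$, feasible for the hypergraph that they form. Theorem 4.5 yields gap at least $n^{c/4-(2r+1)\eta-o(1)}$. Since $N=\Theta(n^{1+2r\eta})$, a small $\eta$ gives the result. □

For MinPPIDS, the requirement of a vertex must be half its degree. We arrange this with about $2\bar f$ extra seeds. They are affordable because the parameters below make $\bar f$ comparable to $l$.

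**Theorem 5.3** *Fix $0<p<1$ and $\varepsilon>0$. There is $\delta>0$ such that the following holds for infinitely many $N$. Every linear formulation of size and penalty at most $2^{N^\delta}$ for MinPPIDS on graphs with vertex set $[N]$ and $k=\lceil pN\rceil$ has gap at least $N^{2-\sqrt3-\varepsilon}$.*

*Proof* Take $\lambda=\phi=(\sqrt3-1)/2$, a large constant $r\ge3$, and a small $\eta$. Then
$$\kappa=1-\lambda,\qquad\psi=c\lambda,\qquad g=\lambda^2(1+c).$$
Condition (2) holds because $c\ge2/3>\lambda/(1-\lambda)$. With $\epsilon_1=1/r+\eta$, we have
$$n\le m\le n^{1+O(\epsilon_1)},\qquad l+\bar f\le n^{\lambda+O(\epsilon_1)},\qquad k_0=\Theta(n^{1-\lambda}).\tag{15}$$

Let $f_0=\lceil2\bar f\rceil$. An *extension* of a table gives each set $3s$ additional entries. Let $\mathcal G$ consist of the tables that have all frequencies at most $f_0$ and admit an extension with two properties: all its frequencies are at least $f_0$, and it satisfies Lemma 3.2(b). By that lemma with $h=1$ and $h=4$, almost all tables lie in $\mathcal G$. Fix such an extension for each $G\in\mathcal G$.

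Let $N_0=n+m+f_0-2r$ and $N=\lceil N_0/(1-p)\rceil$. The graph $I_G$ has the following vertices and edges.

- There are $n$ *element vertices* and $m$ *set vertices*. Each element vertex is joined to exactly $f_0$ sets that contain it in the extension, including all sets that contain it in $G$.
- There are $f_0-2r$ *hubs*, each joined to all element vertices.
- There are $k-k_0$ *pendant vertices*, each joined only to the first hub.
- The other $N-N_0-(k-k_0)$ vertices are *fillers*. The fillers and the set vertices together form a clique.

The last two counts are nonnegative for large $n$. An element vertex has degree $2f_0-2r$, so its requirement is $f_0-r$. This is the number of hubs plus $r$.

**Claim 1** $\ opt(I_G)\ge k_0/\log^2n$.

Suppose $K\le q$ seeds influence $k$ vertices. Hubs and clique vertices have degree at least $n-1$, while $q=o(n)$. So none of them is influenced, and at least $k_0$ element vertices are. Each of those is adjacent to at least $r$ seeds among the set vertices. Lemma 3.2(b) for the extension gives $k_0\le K\log^2n$.

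**Claim 2** A formulation of size and penalty at most $2^{w/8}$ has $lp(I_G)<l+f_0+1$ for some $G\in\mathcal G$.

Define $\Psi_X$ as follows. Each pendant vertex receives the first hub, with an empty witness. For each chosen color, the element vertex given by its value receives all hubs and the $r$ sets of the color. This is a cover set of $I_G$ whenever $G$ agrees with the records of that color.

The cost is at most $l+f_0$, and only $n^{O(1)}$ tagged sets occur. The selection is feasible for some graph: complete the set neighbors of each element vertex arbitrarily to $f_0$, and keep the other edges as above. Theorem 4.5 proves Claim 2.

Since $N=O(m)$, the two claims and (15) give gap at least $N^{1-2\lambda-O(\epsilon_1)}$. Finally, $1-2\lambda=2-\sqrt3$. □

## 6 Conclusion and discussion

We have shown that linear formulations of size and penalty at most $2^{n^\delta}$ cannot pass the exponent $1/8$ for MinRPSMC. For requirement two and $B$ a power of $n$ up to $n^{1/3}$, they cannot reduce the factor $\sqrt{nB}$ below $(nB)^{1/8-\varepsilon}$. For MinPPIDS their gap is at least $n^{2-\sqrt3-\varepsilon}$, which is polynomially larger than the known ratio for minimum $k$-union.

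These results concern a class of linear programs and do not establish computational hardness. They do not cover semidefinite programs or constraints tailored to the instance. They also do not cover unbounded penalties, since the penalty bound is what controls the multipliers in (13). For this reason Theorem 5.2 does not formally imply the Sherali–Adams gaps of Chlamtáč and Manurangsi (2018), where absent edges are excluded exactly.

We have not proved matching upper bounds. The most interesting question left by this work is whether MinPPIDS admits ratio $O(n^{2-\sqrt3+\varepsilon})$, or whether a more structured planted solution gives a larger exponent.
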